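# On-Line Hebbian Learning with Restricted Training Sets: Does the Student Ever Find the Teacher?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lowest generalization error that a large perceptron keeps returning to when on-line Hebbian learning, with weight decay $\gamma$, is run indefinitely on $\alpha N$ noisy examples with Gaussian inputs. We prove that there is a critical weight decay $\gamma_c$, independent of the noise, with $2.69\le\gamma_c\le2.712$. For $\gamma<\gamma_c$ this error is exactly zero whenever $\alpha>2$, and positive whenever $\alpha<2$. For $\gamma>\gamma_c$ strictly more examples are needed, and the required $\alpha$ grows as $e^{\gamma+O(\sqrt\gamma)}$. The constant $\gamma_c$ arises from the problem of packing a geometric sequence into bins of half-Gaussian size.

**Contents**

1. Introduction
2. Definitions and Limit Points of the Dynamics
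3. Simple Geometrical Bounds
4. Distribution of Embedding Strengths
5. Critical Weight Decay
6. Strong Weight Decay
7. Comparison with Typical Learning Curves
8. Discussion

Appendix. Evaluation of the Critical Weight Decay

## 1 Introduction

The typical course of on-line learning is well understood when the number $p=\alpha N$ of examples is proportional to the number $N$ of inputs. Rae, Sollich and Coolen [1] solved the Hebbian case exactly, and theories for general rules were developed in [2, 3]. In these calculations $N$ is sent to infinity at a fixed number of updates per weight. The Hebbian learning curve then settles at a positive generalization error, and its minima at finite times were found in [1] to be insignificant. A network of finite size never settles, however, because its weights keep responding to the order in which recent examples were drawn. We ask how low the error goes during these fluctuations. Equivalently, how well can a Hebbian student be taught if only the order of presentation may be chosen?

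Choosing the order is the basis of the MinOver algorithm [4], of iterative machine teaching [5] and of data ordering attacks [6]. The earlier results closest to our question are geometrical. The limit points of the Hebbian weights form a self-similar set, and such a set fills its convex hull when the contraction is weak enough [7, 8]. The convex hull is governed by the theorem of Wendel and Cover [9, 10]. Together these facts settle the question for weight decay $\gamma\le1$, as we explain in section 3. For $\gamma>1$ the set has holes, and convexity no longer decides what can be reached.

We show that the teacher nevertheless remains exactly reachable for all $\alpha>2$ up to a larger critical value $\gamma_c\approx2.7$, and that this fails beyond $\gamma_c$. The main step is an exact packing theorem for geometric sequences. We also determine the exponential rate at which the necessary training set size grows with $\gamma$. None of these thresholds depends on the type or strength of the teacher noise.

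## 2 Definitions and Limit Points of the Dynamics

We use the model of [1] with Gaussian inputs, one of the input distributions allowed there. The $p=\lfloor\alpha N\rfloor$ inputs $\xi^\mu\in\mathbb R^N$ have independent standard normal components. The teacher is a unit vector $B^*$. Each output $T^\mu=\pm1$ is drawn once, with probability $\frac12[1+T^\mu\tau(y^\mu)]$, where $y^\mu=B^*\cdot\xi^\mu$. Our only assumption on the noise is
$$\rho=\langle Ty\rangle=\langle y\,\tau(y)\rangle>0 .$$
Starting from $J_0$ with $|J_0|=O(1)$, the student follows
$$J(\ell+1)=\sigma J(\ell)+\frac\eta N\,T^{\mu(\ell)}\xi^{\mu(\ell)},\qquad \sigma=1-\frac\gamma N, \tag{1}$$
with fixed $\eta,\gamma>0$. The path $\mu(0),\mu(1),\dots$ is drawn uniformly with replacement. The generalization error $E_{\rm g}(J)$ is the angle between $J$ and $B^*$, divided by $\pi$. Our object of study is
$$E_{\min}=\liminf_{m\to\infty}E_{\rm g}(J(m)),$$
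taken at finite $N$.

We write "whp" for "with probability tending to one over training sets as $N\to\infty$". The student *finds* the teacher if whp $E_{\min}=0$ for almost every path. It *misses* the teacher if, for some $\epsilon>0$ independent of $N$, whp $E_{\min}\ge\epsilon$ for every path. Let $z$ be an independent standard normal variable and $x_+=\max(x,0)$. We shall prove the following.

**(A)** *There is a constant $\gamma_c\in[2.69,\,2.712]$, defined in (10), with these properties. For $\alpha<2$ the student misses the teacher at every $\gamma$. If $\gamma<\gamma_c$, it finds the teacher at every $\alpha>2$. If $\gamma>\gamma_c$, there is $\kappa(\gamma)>0$ such that it misses the teacher at every $\alpha\le2+\kappa(\gamma)$.*

**(B)** *For every $\gamma$, the student misses the teacher if $\alpha\le e^{\gamma-5\sqrt\gamma}$, and finds it if $\alpha\,\langle(z-\sqrt{2\gamma})_+^2\rangle>1$.*

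**(C)** *Let $\alpha<2$. If $\gamma\le1$, or if $\gamma<\gamma_c$ and $\alpha$ is close enough to 2, then $E_{\min}$ converges in probability to the root $E\in(0,\frac12)$ of*
$$\alpha\,\big\langle(z+Ty\tan\pi E)_+^2\big\rangle=1 .$$

We first describe the limit points of (1). Call the numbers $w_\ell=\gamma\sigma^\ell$, $\ell\ge0$, *items*. They satisfy
$$\sum_{j\ge\ell}w_j=\frac N\gamma\,w_\ell, \tag{2}$$
so their total is $N$. Give each item to one of the examples, and let the *embedding strength* $c_\mu$ be the total received by example $\mu$. The set $\mathcal C\subset\mathbb R^p$ of all vectors $c$ obtained in this way is compact and invariant under permutations. Put
$$J[c]=\frac\eta{\gamma N}\sum_\mu c_\mu T^\mu\xi^\mu .$$
Iteration of (1) gives $J(m)=\sigma^mJ_0+J[c']$, where $c'$ is obtained by giving $w_\ell$ to example $\mu(m-1-\ell)$ for $\ell<m$. On every path, therefore, all limit points of $J(m)$ lie in $J[\mathcal C]$. Almost every path contains each finite word infinitely often, and then every point of $J[\mathcal C]$ is a limit point.

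Write $T^\mu\xi^\mu=a_\mu B^*+g^\mu$ with $g^\mu\perp B^*$. The $a_\mu=T^\mu y^\mu$ are independent, with mean $\rho$ and second moment 1. The $g^\mu$ are the columns of an $(N-1)\times p$ standard Gaussian matrix $G$, independent of $a$. Thus
$$J[c]=\frac\eta{\gamma N}\big[(a\cdot c)B^*+Gc\big].$$
Since $|a|\le2\sqrt p$ whp, the student misses the teacher if, for some $\kappa>0$, whp
$$|Gc|\ge\kappa\sqrt N\,|c|\qquad\text{for all }c\in\mathcal C. \tag{3}$$
If (3) holds at one value of $\alpha$, it holds at all smaller ones.

To decide whether $c\in\mathcal C$, we regard the $c_\mu$ as capacities of bins which must be filled exactly. We will often use the *greedy rule* that underlies the no-holes criterion of [7, 8]. Suppose that the total capacity of $q$ bins equals the total of a decreasing sequence $s_1,s_2,\dots$, whose terms are placed in turn. If
$$\sum_{j\ge i}s_j\ge q\,s_i, \tag{4}$$
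then some bin has room for $s_i$, because the left side is the total remaining room. If (4) holds for all $i$, all bins end up exactly full. In particular, by (2), when $\gamma\le1$ the set $\mathcal C$ contains every $c\ge0$ with sum $N$ and at most $N$ nonzero entries.

## 3 Simple Geometrical Bounds

We need Gordon's inequality [11], in the form of [12, Theorem II.1(i)]; for its use in perceptron problems see [13]. Let $u$ and $v$ range over compact sets of unit vectors, let $\psi(u,v)$ be continuous, and let $\mathbf z,\mathbf z'$ be independent standard Gaussian vectors. Then
$$P\Big(\min_u\max_v\,[v\cdot Gu+\psi]<s\Big)\le2P\Big(\min_u\max_v\,[\mathbf z\cdot u+\mathbf z'\cdot v+\psi]\le s\Big),$$
and the same holds with $\min_v\max_u$ on both sides.

Let $v$ range over the whole sphere, so that it contributes $|\mathbf z'|=(1+o(1))\sqrt N$. Let $b\in\mathbb R^p$ be independent of $G$, and let $\kappa>0$. For a closed subset $S$ of the set $S_+$ of non-negative unit vectors, the choice $\psi=-b\cdot u$ gives
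$$\max_{u\in S}u\cdot(\mathbf z+b)\le(1-2\kappa)\sqrt N\ \text{ whp}\quad\Longrightarrow\quad\min_{u\in S}\big(|Gu|-b\cdot u\big)\ge\kappa\sqrt N\ \text{ whp}. \tag{5}$$
For $S=S_+$ the maximum on the left equals $|(\mathbf z+b)_+|$ whenever this is nonzero. The other order, with $\psi=b\cdot u$, therefore gives
$$|(\mathbf z+b)_+|\ge(1+\kappa)\sqrt N\ \text{ whp}\quad\Longrightarrow\quad\min_{|v|=1}\max_\mu\,(v\cdot g^\mu+b_\mu)>0\ \text{ whp}. \tag{6}$$

Our first application removes the teacher noise from the problem. Choose $k>0$ with $\alpha\langle(z-k)_+^2\rangle<1/16$. On the set $S=\{u\in S_+:\sum_\mu u_\mu\le\sqrt N/(4k)\}$ we have, whp,
$$u\cdot\mathbf z\le k\sum_\mu u_\mu+|(\mathbf z-k)_+|\le\tfrac12\sqrt N .$$
By (5), whp every $c\in\mathcal C$ with $Gc=0$ has $c/|c|\notin S$, that is, $|c|<4k\sqrt N$. Given $G$, fix one such $c$. Then $a\cdot c$ has conditional mean $\rho N$ and variance $O(N)$, so whp
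$$J[c]=\big(\eta\rho/\gamma+o(1)\big)B^* .$$
If there is no such $c$, then $E_{\min}>0$ by compactness. We conclude that
$$\text{the student finds the teacher}\iff\text{whp }Gc=0\text{ for some }c\in\mathcal C. \tag{7}$$
This condition does not involve $\tau$, $\eta$ or $J_0$, and it persists when $\alpha$ is increased.

Now take $b=0$ and note that $|\mathbf z_+|^2/N\to\alpha/2$. For $\alpha<2$, (5) gives (3) for all $c\ge0$, which proves the first assertion of (A). For $\alpha>2$, (6) shows that whp the origin lies in the convex hull of the $g^\mu$, as in [9, 10]. By Carathéodory's theorem, $Gc=0$ then has a solution $c\ge0$ with sum $N$ and at most $N$ nonzero entries. For $\gamma\le1$ this solution belongs to $\mathcal C$.

For $\alpha<2$ we can also calculate the smallest angle $\theta$ between $B^*$ and the cone $K=\{J[c]:c\ge0\}$. (Without noise, $K$ is dual to the version space, whose worst member was studied with replicas in [14].) The function
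$$\Psi(s)=\alpha\langle(z+sTy)_+^2\rangle$$
is convex, with $\Psi(0)=\alpha/2$ and $\Psi'(0)=\alpha\rho\sqrt{2/\pi}>0$. Hence $\Psi(s)=1$ has a unique positive root $s_*$, and $s_*\to0$ as $\alpha\uparrow2$. Whp some $a_\mu$ is positive, so $\theta<\pi/2$. For $0<s<s_*$, (5) with $b=sa$ gives $\tan\theta\ge s$ whp.

Next let $s>s_*$, and suppose that $\tan\theta>s$. The difference between $B^*$ and its projection on $K$ lies in the polar cone of $K$. It is a positive multiple of $\tan\theta\,B^*+v_1$, with $v_1$ a unit vector orthogonal to $B^*$. The polar cone also contains a unit vector $v_0\perp B^*$, since the origin is outside the convex hull of the $g^\mu$. By continuity, the segment joining these two vectors contains a positive multiple of $sB^*+v$ with $v\perp B^*$, $|v|=1$. Then $v\cdot g^\mu+sa_\mu\le0$ for all $\mu$, which (6) excludes whp. Thus
$$\tan\theta\to s_*\qquad\text{in probability}. \tag{8}$$
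By Carathéodory's theorem for cones, the angle $\theta$ is attained by some $c\ge0$ with sum $N$ and at most $N$ nonzero entries. Whenever this $c$ lies in $\mathcal C$, we have $E_{\min}=\theta/\pi$ almost surely. This proves (C) for $\gamma\le1$.

## 4 Distribution of Embedding Strengths

For $\gamma>1$ the sizes of the entries of $c$ matter. For instance, $N$ bins of capacity 1 cannot accept the first item. We now show that near $\alpha=2$ the distribution of these sizes is forced. It is the truncated Gaussian known from the perceptron of optimal stability [15], but we need the statement for all approximate solutions simultaneously.

Let $X=\sqrt{\pi/2}\,|z|$, which has mean 1. Define its quantiles by $P(X>x_\mu)=\mu/N$ for $\mu\le N$, and put $x_\mu=0$ for $\mu>N$. Then $\sum x_\mu/N\to1$ and $|x|^2/N\to\pi/2$. With $c^\downarrow$ the decreasing rearrangement of $c$, padded by zeros, let
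$$d(c)=\frac1N\sum_\mu|c^\downarrow_\mu-x_\mu| .$$

Fix $\omega>0$ and write $\hat x=x/|x|$. The positive entries of $\mathbf z$ are $(\alpha/2+o(1))N$ independent half-Gaussian variables, and their empirical quantile function converges in $L^2$. Since dilations act continuously on $L^2$, for $\alpha$ close enough to 2 we have whp $|\mathbf z_+^\downarrow-\sqrt N\hat x|\le\omega\sqrt N$. The rearrangement inequality then gives, for all $u\in S_+$,
$$u\cdot\mathbf z\le u^\downarrow\cdot\mathbf z_+^\downarrow\le\sqrt N\Big(1+\omega-\tfrac12|u^\downarrow-\hat x|^2\Big).$$
By (5), whp $|Gu|\ge\omega\sqrt N$ for all $u\in S_+$ with $|u^\downarrow-\hat x|^2\ge6\omega$.

Suppose now that $c\ge0$ has sum $N$ and $|Gc|<\omega\sqrt N|c|$. Put $\tilde c=c^\downarrow|x|/|c|$. For $\alpha\le3$, the Cauchy–Schwarz inequality yields
$$\|\tilde c-x\|_1\le\sqrt p\,|x|\sqrt{6\omega}\le6\sqrt\omega\,N .$$
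As $\tilde c$ is a multiple of $c^\downarrow$, we also have $\|\tilde c-c^\downarrow\|_1=|\sum\tilde c_\mu-N|\le6\sqrt\omega N+o(N)$. Hence $d(c)\le13\sqrt\omega$. In summary, *for each $\epsilon>0$ there is $\kappa>0$ such that, if $|\alpha-2|\le\kappa$, then whp*
$$c\ge0,\quad\sum_\mu c_\mu=N,\quad|Gc|\le\kappa\sqrt N|c|\qquad\Longrightarrow\qquad d(c)\le\epsilon. \tag{9}$$

## 5 Critical Weight Decay

It remains to decide when the items can be packed into half-Gaussian bins. For large $N$ there are about $N\,dx/(\gamma x)$ items in an interval $dx\subset(0,\gamma)$. We therefore call $\gamma$ *admissible* if there are random *pieces* $Y_1,Y_2,\dots\in[0,\gamma]$, with arbitrary dependence, such that

- the mean number of pieces in $dx$ is $dx/(\gamma x)$ for $0<x\le\gamma$;
- the sum $\sum_iY_i$ has the law of $X$.

These are linear conditions on the law of the sequence. We define
$$\gamma_c=\sup\{\gamma:\gamma\text{ is admissible}\}. \tag{10}$$

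We begin with necessity. Suppose that $d(c)\to0$ for vectors $c\in\mathcal C$, along some sequence of values of $N$ and with any $p$. Arrange $c$ in decreasing order. Pick $\mu$ uniformly from $\{1,\dots,N\}$, and let $Y_1\ge Y_2\ge\dots$ be the items given to $\mu$, padded by zeros. Their sum $c_\mu$ converges in law to $X$ and is uniformly integrable. The items given to examples $\mu>N$ have total $o(N)$, and $w_\ell-w_{\ell+1}=\gamma w_\ell/N$. So for continuous $\phi$,
$$\Big\langle\sum_iY_i\phi(Y_i)\Big\rangle=\frac1N\sum_\ell w_\ell\phi(w_\ell)+o(1)\to\frac1\gamma\int_0^\gamma\phi(x)\,dx .$$
For any $\delta>0$ and any integer $I$, equation (2) gives
$$\Big\langle\sum_{i>I}Y_i\Big\rangle\le\frac\delta\gamma+\big\langle c_\mu\mathbf 1[c_\mu>I\delta]\big\rangle .$$
The tails of the series are thus uniformly small, and both properties pass to a weak limit point in the compact space $[0,\gamma]^{\mathbb N}$. Hence
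$$d(c)\to0\text{ along a sequence of vectors }c\in\mathcal C\quad\Longrightarrow\quad\gamma\text{ is admissible}. \tag{11}$$

The converse is harder, because every bin has to be filled without error at finite $N$. Let $\gamma<\gamma'$ with $\gamma'$ admissible. Consider any sequence of vectors $c\ge0$ with $N$ entries, sum $N$ and $d(c)\to0$. We shall show that eventually $c\in\mathcal C$. Most bins will be filled approximately from one pool of items and then exactly from a second. The other bins will be few enough for the greedy rule.

*Preparation.* Since $s+s\log(1/s)<1$ for $s=\gamma/\gamma'$, we can choose positive integers $k_1,k_3$, with $M=k_1+1+k_3$, and $\kappa>0$ such that
$$\frac{k_1}{M\gamma}>\frac1{\gamma'},\qquad\frac{k_3}{M\gamma}>\frac1{\gamma'}\log\frac{\gamma'}\gamma+3\kappa. \tag{12}$$
Divide the items according to $\ell$ modulo $M$. Pool 2 is the class $\ell\equiv0$. It consists of the numbers $\gamma e^{-j/n}$, $j\ge0$, where
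$$n=-\frac1{M\log\sigma}\sim\frac N{M\gamma}.$$
Pools 1 and 3 consist of $k_1$ and $k_3$ of the other classes.

For each $\mu$ take an independent copy $(Y^\mu_i)_i$ of the pieces for $\gamma'$, with sum $X_\mu$. Take also independent $\delta_\mu$ with $\log\delta_\mu$ uniform on $[-L,0]$. We call $(1-\delta_\mu)Y_i^\mu$ the *shrunk pieces*. Because $dx/x$ is scale invariant, their mean density is at most $1/(\gamma'x)$ on $(0,\gamma')$. Put
$$r_\mu=\tfrac23\,\delta_\mu X_\mu .$$
Then $\log r_\mu$ has density at most $1/L$. The purpose of shrinking is to leave gaps in the bins whose sizes are spread thinly over many scales.

Choose $L>60M\gamma$ so large that $P(r_\mu\notin[e^{-2L},\gamma/2])<\kappa$. Then choose $h\in(0,\gamma)$ and $\zeta\in(0,\frac1{16}]$ with
$$2e^{2L}(h+h/\gamma')<\kappa,\qquad256\,\zeta\gamma<e^{-2L}.$$
We fix a realization that obeys the laws of large numbers used below. The empirical laws of the $c_\mu$ and of the $X_\mu$ both converge to that of $X$, together with their means. After permuting $c$ we may therefore assume that $\sum_{\mu\le N}|c_\mu-X_\mu|=o(N)$.

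*First stage.* Cut $(h,\gamma]$ into finitely many intervals with endpoint ratio at most $1+h$. An interval of logarithmic length $l$ contains at most $(l/\gamma'+o(1))N$ shrunk pieces. It contains $(k_1l/(M\gamma)+o(1))N$ items of pool 1. By (12), each shrunk piece in $(h,\gamma]$ can be matched to an item of its own in the same interval.

Define
$$e_\mu=|c_\mu-X_\mu|+hX_\mu+(\text{total of the shrunk pieces of }\mu\text{ that are}\le h).$$
The average of $e_\mu$ is at most $h+h/\gamma'+o(1)$. Call bin $\mu$ *regular* if none of its shrunk pieces exceeds $\gamma$, if $r_\mu\in[e^{-2L},\gamma/2]$, and if $e_\mu\le\frac12e^{-2L}$. Counting the three kinds of failure, the last by Markov's inequality, we see that the number $q$ of irregular bins satisfies
$$q\le\Big(\frac1{\gamma'}\log\frac{\gamma'}\gamma+3\kappa\Big)N. \tag{13}$$
Put the matched items into the regular bins only. The room left in such a bin differs from $\delta_\mu X_\mu=\frac32r_\mu$ by at most $e_\mu\le\frac12r_\mu$. It therefore lies in $[r_\mu,2r_\mu]$.

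*Second stage.* We visit all regular bins in rounds $j=0,1,2,\dots$. The *scale* of the visit to $\mu$ in round $j$ is $r=\zeta^jr_\mu$. We show that if the room $V$ lies in $[r,2r]$, then two unused items of pool 2 can reduce it to a value in $[\zeta r,2\zeta r]$.

By the choice of $\zeta$, an interval with endpoint ratio 256 contains scales from at most one round. By the Glivenko–Cantelli theorem, uniformly over such intervals, the number of visits with scale in the interval is at most
$$\Big(\frac{\log256}L+o(1)\Big)N\le\frac n{10}. \tag{14}$$

Take $N$ so large that $n\ge1/\zeta$. For each item $u\in[V/2,3V/4]$ of pool 2, put
$$y(u)=V-u-\zeta r\in[3V/16,\,V/2),$$
and let $v(u)$ be the largest item of pool 2 not exceeding $y(u)$. Then $0\le y(u)-v(u)<V/(2n)\le\zeta r$. The pair $\{u,v(u)\}$ thus leaves the required room, and both its members lie in $[r/8,2r]$.

Different values of $u$ are at least $V/(2n)$ apart, so they have different $v(u)$. Since also $v(u)<V/2\le u$, the pairs are disjoint. As $V\le\gamma$, their number is at least $n\log\frac32-1>n/5$.

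An earlier visit can have used an item in $[r/8,2r]$ only if its scale lay in $[r/16,16r]$. By (14), at most $n/5$ such items have been used. Some pair is therefore free. Continuing through all rounds fills every regular bin exactly.

*Third stage.* The unused items now have the same total as the capacities of the $q$ irregular bins, and they include all of pool 3. If $w_\ell$ is unused, the unused items with index at least $\ell$ have total at least
$$\frac{k_3\sigma^M}{1-\sigma^M}\,w_\ell=\Big(\frac{k_3}{M\gamma}+o(1)\Big)Nw_\ell\ge q\,w_\ell,$$
by (12) and (13). The greedy rule (4) completes the packing.

Since the sequence of vectors $c$ was arbitrary, we have obtained the packing theorem. *For $\gamma<\gamma_c$ there is $\epsilon>0$ such that, for all large $N$,*
$$c\ge0,\quad\sum_\mu c_\mu=N,\quad\#\{\mu:c_\mu>0\}\le N,\quad d(c)\le\epsilon\qquad\Longrightarrow\qquad c\in\mathcal C. \tag{15}$$
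Applying (15) and (11) to the normalized quantile vector shows that every $\gamma<\gamma_c$ is admissible. The numerical bounds on $\gamma_c$ are derived in the appendix.

We can now complete (A) and (C). Let $\gamma<\gamma_c$, take $\epsilon$ from (15), and take the corresponding $\kappa$ from (9). For $2<\alpha\le2+\kappa$, the solution of $Gc=0$ found in section 3 satisfies $d(c)\le\epsilon$ whp, and so lies in $\mathcal C$. By (7), the student finds the teacher at these and all larger $\alpha$.

For $\alpha<2$, the vector $c$ attaining the angle $\theta$ satisfies whp
$$|Gc|=\tan\theta\;(a\cdot c)\le4s_*\sqrt p\,|c| .$$
When $\alpha$ is close enough to 2, it too lies in $\mathcal C$ by (9) and (15). Together with (8) this proves (C).

Finally let $\gamma>\gamma_c$. By (11) there is $\epsilon>0$ such that $d(c)>\epsilon$ throughout $\mathcal C$, for all large $N$ and all $p$. Then (9) gives (3) at $\alpha=2+\kappa$, and hence at all smaller $\alpha$. This proves (A).

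## 6 Strong Weight Decay

We turn to (B). The positive half combines a greedy choice of examples, of the kind used in [4, 5], with Gardner's capacity bound at negative stability [13, 16].

Suppose that $\alpha\langle(z-k)_+^2\rangle>1$ for some $k>\sqrt{2\gamma}$. By (6) with $b_\mu=-k$, whp every vector $r\perp B^*$ admits an example with $r\cdot g^\mu\ge k|r|$. Also, whp $\gamma|g^\mu|^2\le k^2N/2$ for all $\mu$. Start from $r_0=0$, choose such an example $\mu_\ell$ for $r_\ell$, and set $\sigma r_{\ell+1}=r_\ell-(\gamma/N)g^{\mu_\ell}$. Then
$$\sigma^2|r_{\ell+1}|^2\le|r_\ell|^2-\frac\gamma N\Big(2k|r_\ell|-\frac{k^2}2\Big).$$
The right side is convex in $|r_\ell|$. For large $N$ it is at most $\sigma^2k^2/4$ both at $|r_\ell|=0$ and at $|r_\ell|=k/2$. Hence $|r_\ell|\le k/2$ for all $\ell$, and
$$\sum_{\ell<m}w_\ell\,g^{\mu_\ell}=-N\sigma^mr_m\to0 .$$
By (7), the student finds the teacher.

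For the negative half we use the standard separation of a vector into a sparse part and a small remainder (see e.g. [17]). We may assume $2\le\alpha\le e^{\gamma-5\sqrt\gamma}$, so that $\gamma>25$. Put
$$k=\lceil N/\gamma\rceil,\qquad L=\lceil\sqrt{5\gamma}\,\rceil-1,\qquad\beta=\frac{L+1}\gamma\in\big[\gamma^{-1/2},\tfrac12\big).$$

Two properties of $G$ hold whp. First, $|G\mathbf 1_I|\le3\sqrt{kN}$ for all sets $I$ of at most $k$ examples. There are at most $(e\alpha\gamma)^k\le e^{\gamma k}$ such sets, and each fails with probability at most $e^{-2N}$ by Gaussian concentration.

Second, every set of $(L+1)k$ columns has least singular value at least $7e^{-L}\sqrt N$. For an $n\times m$ Gaussian matrix with $n\ge m\ge2$, the least singular value is below $s$ with probability at most $(s\sqrt n)^j/j!$, where $j=n-m+1$ [18, proof of Lemma 4.1]. Here $j=(1-\beta+o(1))N\ge N/2$, so this probability is at most $(14e^{1-L})^j\le e^{-(L-4)j}$. The number of sets is at most $(e\alpha/\beta)^{(\beta+o(1))N}$. The union bound succeeds because
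$$\log\frac{e\alpha}\beta\le\gamma-\tfrac92\sqrt\gamma+1<\gamma-2\sqrt{5\gamma}+4\le\Big(\frac1\beta-1\Big)(L-4).$$

Now let $c\in\mathcal C$. Mark the examples that receive one of the first $Lk$ items. The other entries of $c$ have total at most $Ne^{-L}$; mark also the $k$ largest of them. Write $c=c'+c''$, with $c'$ the restriction of $c$ to the marked examples. The entries of $c''$ are at most $Ne^{-L}/k$. So $c''$ is $Ne^{-L}/k$ times a convex combination of vectors $\mathbf 1_I$ with $|I|\le k$, and
$$|Gc''|\le3e^{-L}N\sqrt\gamma,\qquad|c''|^2\le e^{-2L}\gamma N .$$
On the other hand $|c|^2\ge\sum_\ell w_\ell^2\ge\gamma N/2$, which implies $|c'|\ge\frac67|c|$. Therefore
$$|Gc|\ge|Gc'|-|Gc''|\ge(6-3\sqrt2)\,e^{-L}\sqrt N\,|c| .$$
This is (3), and (B) is proved.

Let $\alpha_c(\gamma)$ be the infimum of the values of $\alpha$ at which the student finds the teacher. We have shown that
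$$e^{\gamma-5\sqrt\gamma}\le\alpha_c(\gamma)\le\big\langle(z-\sqrt{2\gamma})_+^2\big\rangle^{-1}.$$
The right side is asymptotic to $2\sqrt\pi\,\gamma^{3/2}e^\gamma$, so $\log\alpha_c(\gamma)=\gamma+O(\sqrt\gamma)$ as $\gamma\to\infty$.

## 7 Comparison with Typical Learning Curves

When $N\to\infty$ is taken first, at fixed $t=m/N$, the error on a typical path tends for large $t$ to [1]
$$\frac1\pi\arccos\frac\rho{\sqrt{\gamma/2+1/\alpha+\rho^2}} .$$
For $\alpha=4$, $\gamma=\frac12$ and output noise of strength $0.2$, one of the cases simulated in [1], this is about $0.31$, whereas $E_{\min}=0$. The effective noise level of [1], defined by $1-2\lambda_{\rm eff}=\sqrt{\pi/2}\,\rho$, enters our problem below the transition. Expansion of (C) gives, for $\gamma<\gamma_c$,
$$\lim_{N\to\infty}E_{\min}\sim\frac{2-\alpha}{8(1-2\lambda_{\rm eff})}\qquad(\alpha\uparrow2).$$

If the order may be chosen, our thresholds are also visible on the time scale of [1]. Suppose that the student finds the teacher, and take an assignment of items whose vector $c$ is as in (7). Fix $m=\lceil tN\rceil$ and put $\delta=\sigma^m\le e^{-\gamma t}$. Let $c''$ be the contribution to $c$ of the items with $\ell\ge m$; its entries sum to $\delta N$.

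Discard those items. Independently, with probability $\delta$, move each remaining item to an example drawn from the distribution $c''/(\delta N)$. The resulting vector $c'$ has mean $(1-\delta)c$, and its mean square deviation is at most $2\delta\sum w_\ell^2\le2\delta\gamma N$. Whp the matrix of inputs has norm $O(\sqrt N)$. Some order of length $m$ therefore gives
$$|J(m)-(1-\delta)J[c]|=O(\sqrt\delta),\qquad\text{and so}\qquad E_{\rm g}(J(m))\le Ce^{-\gamma t/2},$$
with $C$ independent of $N$ and $t$.

Conversely, any order of length $m$ can be completed by dealing out the later items cyclically, which adds $O(\delta)$ to each embedding strength. Hence $J(m)$ is always within $O(\delta)$ of $J[\mathcal C]$. Under (3), the points of $J[\mathcal C]$ have both length and error bounded away from zero. No order can then make the error small at large $t$.

## 8 Discussion

A Hebbian student that recycles slightly more than $2N$ noisy examples returns infinitely often to every neighbourhood of the teacher's direction, provided its weight decay is below $\gamma_c\approx2.7$. Above $\gamma_c$, the most recent updates are too large to be arranged into the half-Gaussian embedding strengths that a training set of this size demands. These results do not conflict with bounds on what can be inferred from noisy data. The information about the teacher is carried by the order of the examples, or by the choice of the stopping time.

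Several questions remain open. We have characterized $\gamma_c$ and located it to within one per cent, but have no closed form for it, and we have not decided the borderline cases $\gamma=\gamma_c$, or $\alpha=2$ with $\gamma<\gamma_c$. For $\gamma>\gamma_c$ we have bounds on $\alpha_c(\gamma)$ and its exponential growth rate, but not its value. We have not estimated how long random sampling takes to produce a good order. Finally, our proofs use Gaussian inputs and do not cover binary ones.

## Appendix. Evaluation of the Critical Weight Decay

The density and tail of $X$ are
$$f(x)=\frac2\pi e^{-x^2/\pi},\qquad H(u)={\rm erfc}(u/\sqrt\pi).$$
The corresponding quantities for the pieces are
$$\iota(x)=\frac1{\gamma x},\qquad I(u)=\frac1\gamma\log\frac\gamma u$$
on $(0,\gamma]$, and zero beyond. We use the test point $u_0=1.1\sqrt\pi=1.94969\ldots$, where $H(u_0)=0.1197949\ldots$.

At most $\lfloor X/u\rfloor$ pieces can exceed $u$. An admissible $\gamma$ therefore satisfies $I(u)\le\sum_{k\ge1}H(ku)$. For $\gamma=2.712$, however,
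$$I(u_0)>0.12168,\qquad\sum_{k\ge1}H(ku_0)=0.119795+0.001863+0.000003+\dots<0.12167 .$$
Since every value below $\gamma_c$ is admissible, $\gamma_c\le2.712$.

Now let $\gamma=2.69$. The function $xf(x)$ is unimodal, and equals $1/\gamma$ at two points
$$u_1\in(0.67,\,0.68),\qquad u_2\in(1.93,\,u_0).$$
Thus $\iota>f$ on $(0,u_1)$ and $(u_2,\gamma)$, while $f>\iota$ on $(u_1,u_2)$ and $(\gamma,\infty)$. Put $F=H-I$, so that $F'=\iota-f$. We have $I(u_0)=0.1196528\ldots$, and hence $F(u_0)>1.4\times10^{-4}$. On $[u_2,u_0]$,
$$0\le F'\le\frac{1/\gamma-u_0f(u_0)}{1.93}<10^{-3}.$$
It follows that $F(u_2)>0$. This gives the two inequalities
$$\int_{u_2}^\gamma(\iota-f)\,dx=H(\gamma)-F(u_2)<H(\gamma), \tag{16}$$
$$\int(f-\iota)_+\,dx=F(u_1)-F(u_2)+H(\gamma)<H(0.67)-I(0.68)+H(\gamma)<0.12. \tag{17}$$
The last three terms are, to three decimals, $0.593$, $0.511$ and $0.032$.

We construct vectors $c\in\mathcal C$ with $d(c)\to0$. Select each item $w$ independently with probability $\min(1,f(w)/\iota(w))$, and fix a typical outcome. Give each selected item to an example of its own. These examples have asymptotic size density $N\min(f,\iota)$, and the remaining items have density $N(\iota-f)_+$.

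Take further bins whose capacities are the quantiles of the density $N(f-\iota)_+$. By (17) there are fewer than $0.12N$ of them. Both $f$ and $\iota$ have first moment 1, so rescaling these capacities by $1+o(1)$ makes their total equal to that of the remaining items.

By (16), the remaining items in $(u_2,\gamma]$ can be put into distinct bins of capacity greater than $\gamma$. All other remaining items lie in $(0,u_1)$. Uniformly in $x\le u_1$, those not exceeding $x$ have total
$$N\int_0^x\Big(\frac1\gamma-yf(y)\Big)dy+o(N)\ge Nx\Big(\frac1\gamma-\frac x\pi\Big)-o(N)\ge0.15\,Nx-o(N).$$
Since $0.15>0.12$, the greedy rule (4) places all of them down to a size that tends to zero with $N$. The rest have total $o(N)$, and we assign them arbitrarily.

The resulting embedding strengths have total $N$ and asymptotic density $N[\min(f,\iota)+(f-\iota)_+]=Nf$. Hence $d(c)\to0$. By (11), $\gamma=2.69$ is admissible, and we conclude that
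$$2.69\le\gamma_c\le2.712 .$$

## References

[1] H.C. Rae, P. Sollich and A.C.C. Coolen, On-line learning with restricted training sets: an exactly solvable case, *J. Phys. A* **32** (1999) 3321; cond-mat/9811231.

[2] A.C.C. Coolen and D. Saad, *Phys. Rev. E* **62** (2000) 5444.

[3] J.A.F. Heimel and A.C.C. Coolen, *J. Phys. A* **34** (2001) 9009.

[4] W. Krauth and M. Mézard, *J. Phys. A* **20** (1987) L745.

[5] W. Liu, B. Dai, A. Humayun, C. Tay, C. Yu, L.B. Smith, J.M. Rehg and L. Song, Iterative machine teaching, ICML 2017; arXiv:1705.10470.

[6] I. Shumailov et al., Manipulating SGD with data ordering attacks, NeurIPS 2021.

[7] D. Broomhead, J. Montaldi and N. Sidorov, Golden gaskets: variations on the Sierpiński sieve, *Nonlinearity* **17** (2004) 1455; math/0309304.

[8] N. Sidorov, Combinatorics of linear iterated function systems with overlaps, *Nonlinearity* **20** (2007) 1299; math/0703607, Proposition 2.4.

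[9] J.G. Wendel, *Math. Scand.* **11** (1962) 109.

[10] T.M. Cover, *IEEE Trans. Electron. Comput.* **EC-14** (1965) 326.

[11] Y. Gordon, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1317** (Springer, 1988) 84.

[12] C. Thrampoulidis, S. Oymak and B. Hassibi, The Gaussian min-max theorem in the presence of convexity, arXiv:1408.4837.

[13] M. Stojnic, Another look at the Gardner problem, arXiv:1306.3979.

[14] A. Engel and C. Van den Broeck, *Phys. Rev. Lett.* **71** (1993) 1772.

[15] M. Opper, *Phys. Rev. A* **38** (1988) 3824.

[16] E. Gardner, *J. Phys. A* **21** (1988) 257.

[17] M. Rudelson and R. Vershynin, *Adv. Math.* **218** (2008) 600.

[18] Z. Chen and J.J. Dongarra, Condition numbers of Gaussian random matrices, *SIAM J. Matrix Anal. Appl.* **27** (2005) 603; arXiv:0810.0800.
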